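\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\def\div{{\rm div}}
\def\osc{{\rm osc}\,}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A short proof of convergence for multidimensional sampling with one-dimensional adaptive biasing forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Chipot and Leli\`evre on the long-time convergence of the generalized adaptive biasing force method. The two reaction coordinates are treated asymmetrically, so that one differential inequality for the total entropy replaces a coupled system for two conditional entropies. The argument doubles the rate that comes from the conditional laws and weakens the coupling assumption. A brief complement gives exponential convergence, at an explicit rate, for an arbitrary coupling.
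\end{abstract}

\section{Introduction}

Langevin dynamics samples a multimodal measure slowly, because it seldom passes from one mode to another. The adaptive biasing force (ABF) method~\cite{DP,HC} addresses this by cancelling the current mean force along a few reaction coordinates. Tabulating that force is costly when there are several coordinates, and Chipot and Leli\`evre~\cite{CL} proposed to use a separate one-dimensional bias for each of them.

Let us describe their dynamics. Let $\T=\R/\mathbb{Z}$, $n\ge2$ and $\beta>0$, and let $V:\T^n\to\R$ be smooth. For the reaction coordinates $x_1$ and $x_2$, it reads
\begin{equation}\label{eq:GABF}
\left\lbrace
\begin{aligned}
&dX_t=\Big(-\nabla V(X_t)+\sum_{\alpha=1}^2 (A^\alpha_t)'(X^\alpha_t)\,e_\alpha\Big)dt+\sqrt{2\beta^{-1}}\,dW_t,\\
&(A^\alpha_t)'(x_\alpha)=\E\big(\partial_\alpha V(X_t)\,\big|\,X^\alpha_t=x_\alpha\big),
\end{aligned}
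\right.
\end{equation}
where $W_t$ is a Brownian motion and $(e_i)$ is the canonical basis. The main theorem of~\cite{CL} states that the law of $X_t$ and the two biasing forces converge exponentially fast, at an explicit rate, if the coordinates are weakly coupled.

The proof in~\cite{CL} adapts the entropy method of Leli\`evre, Rousset and Stoltz~\cite{LRS}. It differentiates two conditional entropies and estimates the derivatives with Talagrand's inequality and the decay of the marginal Fisher informations. This leads to a system of two differential inequalities with two free parameters, which is then compared with a limiting linear system.

The closest later results concern entropic optimal transport. Conforti, Lacker and Pal~\cite{CLP} study an analogue of~\eqref{eq:GABF} on $\R^d\times\R^d$. For a quadratic cost and a weak coupling, they bound the total entropy by its dissipation, assuming that the marginals start at equilibrium. Feng, Sauldubois and Zhang~\cite{FSZ} allow any initial law and any coupling on a product of two tori. They use parabolic regularity and time-dependent entropic projections built by the implicit function theorem, and their theorem does not specify the rate. Neither of these two results includes unbiased variables $x_3,\dots,x_n$. For a single reaction coordinate, see also~\cite{BCCHL}.

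The aim of this note is to prove the theorem of~\cite{CL} more directly. As in~\cite{CLP}, we follow the total entropy, and as in~\cite{LRS,CL}, we bound the error on the bias by an entropy. The simplification comes from giving up the symmetry between the coordinates. The dissipation along $x_1$ absorbs the first bias and is then discarded. The dissipation in all the other variables controls the entropy, and the second bias is a perturbation of it. There is no system to solve, and a better rate than the original one is obtained by choosing which coordinate to call $x_1$. The only result quoted in this proof is the Csisz\'ar--Kullback inequality.

Section~\ref{sec:CV} contains the theorem and its proof. In Section~\ref{sec:disc}, we remove the coupling assumption, consider more than two coordinates, and explain a misprint in the rate displayed in~\cite{CL}.

\section{A convergence result}\label{sec:CV}

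For $\alpha\in\{1,2\}$, let $y_\alpha\in\T^{n-1}$ collect the coordinates other than $x_\alpha$. The density $\psi(t,x)$ of $X_t$ solves
\begin{equation}\label{eq:FP}
\left\lbrace
\begin{aligned}
&\partial_t\psi=\div\big(\psi\nabla V+\beta^{-1}\nabla\psi\big)-\sum_{\alpha=1}^2\partial_\alpha\big((A^\alpha_t)'\psi\big),\\
&(A^\alpha_t)'(x_\alpha)=\int\partial_\alpha V\,\psi_{|x_\alpha}\,dy_\alpha,
\end{aligned}
\right.
\end{equation}
where $p_\alpha=\int\psi\,dy_\alpha$ is the marginal density and $\psi_{|x_\alpha}=\psi/p_\alpha$ is the conditional density. As in~\cite{CL}, we work with a classical solution: $\psi(t,\cdot)$ is a probability density, and $\psi$ is smooth and positive for $t>0$. Despite the notation, $(A^\alpha_t)'$ need not have zero mean on $\T$.

\subsection{Diffusive behavior}

Set $r=4\pi^2$, and write $p_\alpha'=\partial_\alpha p_\alpha$.

\begin{proposition}\label{prop:heat}
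There is a universal constant $K$ such that, for $t\ge\beta$,
\begin{equation}\label{eq:heat}
|p_\alpha-1|+|p_\alpha'|\le K e^{-rt/\beta}\qquad\text{and}\qquad p_\alpha\ge\tfrac12 .
\end{equation}
\end{proposition}

\begin{proof}
When~\eqref{eq:FP} is integrated in $y_\alpha$, the drift terms cancel and leave $\partial_tp_\alpha=\beta^{-1}p_\alpha''$. Since $p_\alpha$ is a probability density, its $k$-th Fourier coefficient has modulus at most $e^{-rk^2t/\beta}$. For $k\neq0$ and $t\ge\beta$, this is at most $e^{-rt/\beta}e^{-r(k^2-1)}$. Sum the Fourier series, and note that $\sum_{k\ne0}e^{-rk^2}<\frac12$.
\end{proof}

\subsection{Stationary state}

The theorem concerns a given stationary state of~\eqref{eq:FP}; existence is a separate question, discussed in~\cite[Section~2.2]{CL}. Such a state consists of smooth functions $A^1_\infty,A^2_\infty$ on $\T$ and a probability density
$$\psi_\infty\propto e^{-\beta U},\qquad U(x)=V(x)-A^1_\infty(x_1)-A^2_\infty(x_2),$$
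which satisfy the second line of~\eqref{eq:FP}, that is,
\begin{equation}\label{eq:SS}
\int\partial_\alpha U\,\psi_\infty\,dy_\alpha=0\qquad\text{for all }x_\alpha\in\T,\ \alpha\in\{1,2\}.
\end{equation}
This says that the two marginals of $\psi_\infty$ have zero derivative. They are therefore equal to $1$, and $\psi_{\infty|x_\alpha}$ is just $\psi_\infty$ viewed as a function of $y_\alpha$. The error on the bias is
\begin{equation}\label{eq:b}
b_\alpha(t,x_\alpha):=(A^\alpha_t)'-(A^\alpha_\infty)'=\int\partial_\alpha U\,\psi_{|x_\alpha}\,dy_\alpha .
\end{equation}
In particular, $|b_\alpha|\le M:=\max(\|\partial_1U\|_{L^\infty},\|\partial_2U\|_{L^\infty})$.

\subsection{Convergence}

\begin{definition}
For smooth positive probability densities on a torus, set $H(\mu|\nu)=\int\mu\ln(\mu/\nu)$. We say that $\nu$ satisfies LSI($\rho$), where $\rho>0$, if
$$2\rho\,H(\mu|\nu)\le\int|\nabla\ln(\mu/\nu)|^2\mu\qquad\text{for every such }\mu.$$
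\end{definition}

We need one classical consequence, due to Herbst and to Bobkov and G\"otze~\cite{BG}. Its proof is recalled for completeness.

\begin{lemma}\label{lem:herbst}
Let $\nu$ satisfy LSI($\rho$), and let $F$ be smooth, with $|\nabla F|\le\kappa$ and $\int F\nu=0$. Then $\big(\int F\mu\big)^2\le\frac{2\kappa^2}{\rho}H(\mu|\nu)$ for every $\mu$.
\end{lemma}

\begin{proof}
Let $L(s)=\ln\int e^{sF}\nu$ and $\nu_s=e^{sF-L(s)}\nu$. Testing LSI($\rho$) on $\nu_s$ gives $(L(s)/s)'\le\kappa^2/(2\rho)$ for $s\ne0$. Since $L(s)/s\to0$ as $s\to0$, we get $L(s)\le\kappa^2s^2/(2\rho)$. Thus $0\le H(\mu|\nu_s)\le H(\mu|\nu)-s\int F\mu+\kappa^2s^2/(2\rho)$ for all real $s$, which is the claim.
\end{proof}

The constants are those of~\cite{CL}. Let $\rho_\alpha>0$ be such that $\psi_{\infty|x_\alpha}$ satisfies LSI($\rho_\alpha$) for every $x_\alpha$. Such constants always exist on the torus. Set
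$$\kappa_\alpha=\|\nabla_{y_\alpha}\partial_\alpha V\|_{L^\infty}=\|\nabla_{y_\alpha}\partial_\alpha U\|_{L^\infty}.$$
The rate $\lambda$ obtained in~\cite{CL} and the rate $\Lambda$ obtained here are
\begin{align}
\lambda&=\frac14\left(\rho_1+\rho_2-\sqrt{(\rho_1-\rho_2)^2+\frac{4(\beta^2\kappa_1\kappa_2)^2}{\rho_1\rho_2}}\right),\label{eq:lambda}\\
\Lambda&=\max\left(\rho_1-\frac{\beta^2\kappa_2^2}{\rho_2},\ \rho_2-\frac{\beta^2\kappa_1^2}{\rho_1}\right).\label{eq:Lambda}
\end{align}
(In the statement of~\cite[Theorem~1]{CL}, the factor $(\beta^2\kappa_1\kappa_2)^2$ is misprinted as $\kappa_1\kappa_2$; see Section~\ref{sec:misprint}.)

\begin{theorem}\label{th:CV}
Let $0<\gamma<\Lambda$ and $\gamma\le r$. There is a constant $C$ such that
\begin{align}
\int_{\T^n}|\psi(t,\cdot)-\psi_\infty|&\le Ce^{-\gamma t/\beta}&&\text{for }t\ge0,\label{eq:CV_L1}\\
\int_\T|(A^\alpha_t)'-(A^\alpha_\infty)'|^2&\le Ce^{-2\gamma t/\beta}&&\text{for }t>0,\ \alpha\in\{1,2\}.\label{eq:CV_A}
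\end{align}
Moreover, $\Lambda\ge2\lambda$. In particular, if $\rho_1\rho_2>\beta^2\kappa_1\kappa_2$, then $\lambda>0$ and one may take $\gamma=\min(\lambda,r)$.
\end{theorem}

Theorem~1 of~\cite{CL} is~\eqref{eq:CV_L1}--\eqref{eq:CV_A} with $\gamma=\min(\lambda-\varepsilon,r)$ and $\varepsilon\in(0,\lambda)$, under the assumption $\rho_1\rho_2\ge\beta^2\kappa_1\kappa_2$. In the case of equality, $\lambda=0$ and there is no such $\varepsilon$, but exponential convergence still holds by Proposition~\ref{prop:all} below. Notice that $\Lambda>0$ as soon as $\rho_1\rho_2>\beta^2\min(\kappa_1,\kappa_2)^2$, so only one of the coupling constants has to be small.

\begin{proof}
Replacing $t$ by $t/\beta$ and multiplying $V$ and the biases by $\beta$, we reduce to $\beta=1$. This preserves $\rho_\alpha$ and turns $\kappa_\alpha$ into $\beta\kappa_\alpha$. We number the two coordinates so that $\Lambda=\rho_1-\kappa_2^2/\rho_2$. The left-hand sides of~\eqref{eq:CV_L1} and~\eqref{eq:CV_A} are at most $2$ and $M^2$, so it suffices to consider $t\ge1$. Below, $C$ denotes various constants independent of $t$.

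\medskip\noindent\emph{The dissipation.}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\psi(t,x)\,dx)$, and set
$$u=\ln(\psi/\psi_\infty),\qquad E(t)=\int u\,\psi,\qquad b=(b_1,b_2,0,\dots,0).$$
Since $\psi\nabla u=\nabla\psi+\psi\nabla U$, equation~\eqref{eq:FP} reads $\partial_t\psi=\div(\psi(\nabla u-b))$, and hence
\begin{equation}\label{eq:dE}
\frac{dE}{dt}=-\langle\nabla u,\nabla u-b\rangle .
\end{equation}
By~\eqref{eq:b}, $\int\psi\,(\partial_\alpha u-b_\alpha)\,dy_\alpha=p_\alpha'$. Multiplying by $b_\alpha$ and integrating gives
$$\delta_\alpha:=\langle b_\alpha,\partial_\alpha u-b_\alpha\rangle=\int_\T b_\alpha\,p_\alpha' .$$
The term of index $\alpha$ in~\eqref{eq:dE} can thus be written in two ways:
\begin{equation}\label{eq:two}
\langle\partial_\alpha u,\partial_\alpha u-b_\alpha\rangle
=\|\partial_\alpha u-b_\alpha\|^2+\delta_\alpha
=\|\partial_\alpha u\|^2-\|b_\alpha\|^2-\delta_\alpha .
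\end{equation}
We use the first form for $\alpha=1$, dropping the square, and the second form for $\alpha=2$:
\begin{equation}\label{eq:key}
\frac{dE}{dt}\le-\|\nabla_{y_1}u\|^2+\|b_2\|^2-\delta_1+\delta_2 .
\end{equation}

\medskip\noindent\emph{The estimates.}
Writing $\psi=p_\alpha\psi_{|x_\alpha}$, we have
$$\int_\T H(\psi_{|x_\alpha}|\psi_{\infty|x_\alpha})\,p_\alpha=E-\int_\T p_\alpha\ln p_\alpha,$$
where $0\le\int p_\alpha\ln p_\alpha\le\int(p_\alpha-1)^2\le K^2e^{-2rt}$. Apply LSI($\rho_1$) at fixed $x_1$. In view of~\eqref{eq:SS} and~\eqref{eq:b}, apply also Lemma~\ref{lem:herbst} to $F=\partial_\alpha U$ at fixed $x_\alpha$. Integration against the marginals yields
\begin{equation}\label{eq:est}
\|\nabla_{y_1}u\|^2\ge2\rho_1\big(E-K^2e^{-2rt}\big),\qquad
\frac12\int_\T b_\alpha^2\le\|b_\alpha\|^2\le\frac{2\kappa_\alpha^2}{\rho_\alpha}E .
\end{equation}
By~\eqref{eq:heat} and~\eqref{eq:est}, $|\delta_\alpha|\le Ce^{-rt}\sqrt E$. So~\eqref{eq:key} becomes
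\begin{equation}\label{eq:ode}
\frac{dE}{dt}\le-2\Lambda E+Ce^{-rt}\big(\sqrt E+e^{-rt}\big).
\end{equation}
As $\gamma\le r$, the function $z=\sqrt{E+e^{-2rt}}$ then satisfies $dz/dt\le-\Lambda z+Ce^{-\gamma t}$. As $\gamma<\Lambda$, integration from $t=1$ gives $\sqrt E\le z\le Ce^{-\gamma t}$. Now~\eqref{eq:CV_A} follows from~\eqref{eq:est}, and~\eqref{eq:CV_L1} from the Csisz\'ar--Kullback inequality $\int|\psi-\psi_\infty|\le\sqrt{2E}$.

\medskip\noindent\emph{Comparison of the rates.}
By~\eqref{eq:lambda}, the numbers $\rho_1-2\lambda$ and $\rho_2-2\lambda$ are nonnegative, and
$$(\rho_1-2\lambda)(\rho_2-2\lambda)=\frac{\kappa_2^2}{\rho_2}\cdot\frac{\kappa_1^2}{\rho_1}.$$
Hence $\rho_1-2\lambda\ge\kappa_2^2/\rho_2$ or $\rho_2-2\lambda\ge\kappa_1^2/\rho_1$, which means that $\Lambda\ge2\lambda$. The same identity shows that $\lambda>0$ exactly when $\rho_1\rho_2>\kappa_1\kappa_2$.
\end{proof}

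\section{Discussion and generalizations}\label{sec:disc}

\subsection{The case of strongly coupled reaction coordinates}

Weak coupling is needed only to express the rate through $\rho_\alpha$ and $\kappa_\alpha$. For $n=2$, exponential convergence without it is contained in~\cite{FSZ}. The following short argument applies to every $n$ and gives an explicit rate. We write $\osc U=\max U-\min U$.

\begin{proposition}\label{prop:all}
For every smooth $V$, the estimates~\eqref{eq:CV_L1} and~\eqref{eq:CV_A} hold whenever $0<\gamma<\Lambda_0:=r\,e^{-\beta(\osc U+M)}$. In particular, the stationary density is unique.
\end{proposition}

We use the fact that the uniform density on $\T^n$ satisfies LSI($r$); see~\cite{EY} for the circle and~\cite{ABC} for tensorization. The proof combines the perturbation argument of Holley and Stroock~\cite{HS} with the idea behind Csisz\'ar's Pythagorean identity~\cite{Cs}. A similar comparison with an instantaneous Gibbs measure is used for mean-field Langevin dynamics in~\cite{Ch,NWS}.

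\begin{proof}
Take again $\beta=1$ and $t\ge1$. The estimates~\eqref{eq:est} and the bound on $\delta_\alpha$ did not use any smallness assumption, so it is enough to prove~\eqref{eq:ode} with $\Lambda_0$ in place of $\Lambda$. The first form in~\eqref{eq:two}, used for both indices, gives
$$\frac{dE}{dt}=-\|\nabla u-b\|^2-\delta_1-\delta_2 .$$
Write $b_\alpha=c_\alpha+B_\alpha'$, where $c_\alpha=\int_\T b_\alpha$ and $B_\alpha$ is periodic with zero mean. Then
\begin{equation}\label{eq:B}
\|B_\alpha\|_{L^\infty}\le\osc B_\alpha\le\tfrac12\|B_\alpha'\|_{L^2(\T)}\le\tfrac12\|b_\alpha\|_{L^2(\T)}\le\min\big(\tfrac M2,\,C\sqrt E\big).
\end{equation}
Set $B=B_1(x_1)+B_2(x_2)$, $c=(c_1,c_2,0,\dots,0)$, $w=\psi_\infty e^B$, $f=\psi/w$ and $Z=\int f$. Then $\nabla u-b=\nabla\ln f-c$. Since $\int\nabla f=0$,
$$\int|\nabla\ln f-c|^2f\ \ge\ \int|\nabla\ln f|^2f\ \ge\ 2r\int\Big(f\ln\frac fZ-f+Z\Big).$$
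The first and last integrands are nonnegative, and $r\min w/\max w\ge\Lambda_0$ by~\eqref{eq:B}. Inserting the weight $w$ on both sides therefore gives
\begin{align*}
\|\nabla u-b\|^2&\ge2\Lambda_0\int\Big(f\ln\frac fZ-f+Z\Big)w\\
&=2\Lambda_0\Big(E-\int B\psi-\ln Z-1+Z\int w\Big)
\ \ge\ 2\Lambda_0\Big(E-\int B\psi\Big).
\end{align*}
In the last step we used $\int w\ge\int(1+B)\psi_\infty=1$ and $Z-1\ge\ln Z$. Finally, $\int B\psi=\sum_\alpha\int_\T B_\alpha(p_\alpha-1)\le Ce^{-rt}\sqrt E$ by~\eqref{eq:heat} and~\eqref{eq:B}. This proves~\eqref{eq:ode} with $\Lambda_0$. For uniqueness, take for $\psi$ another stationary density.
\end{proof}

\subsection{More than two reaction coordinates}

Suppose that each of $x_1,\dots,x_m$, with $m\le n$, carries its own bias, and fix a stationary state. Use the first form in~\eqref{eq:two} for one index and the second form for all the others. The same proof then gives~\eqref{eq:CV_L1} and~\eqref{eq:CV_A} with
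$$\Lambda=\max_{1\le\alpha\le m}\Big(\rho_\alpha-\beta^2\sum_{j\le m,\ j\ne\alpha}\frac{\kappa_j^2}{\rho_j}\Big).$$
Proposition~\ref{prop:all} and its proof also carry over, with $mM/2$ in place of $M$ in $\Lambda_0$.

\subsection{The formula for the original rate}\label{sec:misprint}

In the proof of~\cite[Theorem~1]{CL}, where $\beta=1$, the number $-2\lambda$ arises as the largest eigenvalue of
$$\begin{pmatrix}-\rho_1&\kappa_2^2/\rho_2\\ \kappa_1^2/\rho_1&-\rho_2\end{pmatrix}.$$
This gives~\eqref{eq:lambda}, which changes sign exactly at the threshold $\rho_1\rho_2=\beta^2\kappa_1\kappa_2$ of that theorem.

The formula displayed in the arXiv version of~\cite{CL} has $\kappa_1\kappa_2$ in place of $(\beta^2\kappa_1\kappa_2)^2$. Read literally, the statement is false, because it asserts that this quantity is positive. Indeed, take $V=(4\beta)^{-1}\cos2\pi(x_1-x_2)$ and $A^\alpha_\infty=0$. Then $\beta\kappa_\alpha=r/4$, and the Holley--Stroock argument allows $\rho_\alpha=re^{-1/2}$. The coupling assumption thus holds for every $\beta$, while the displayed quantity tends to $-\infty$ as $\beta\to0$.

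We have therefore taken~\eqref{eq:lambda} as the rate in the theorem. Theorem~\ref{th:CV} also gives the estimates with the misprinted quantity whenever it is at most $\Lambda$, and we do not claim them otherwise. Under the coupling assumption, this condition holds if $\beta^4\kappa_1\kappa_2\le1$, since the quantity is then at most $\lambda$. It also holds if $2\beta^2\kappa_1\kappa_2\le\rho_1\rho_2$, since then $\Lambda\ge\frac12\min(\rho_1,\rho_2)$.

\end{document}
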